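\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The critical adjustment time for controlling the two-dimensional
Ising model at every subcritical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov decision process in which the Ising model on a torus of side $N$ evolves under the Metropolis dynamics, while a decision maker may flip one spin every $\kappa$ steps. The temperature is any fixed positive value below the critical one, and the objective is to reach the magnetization of the plus phase. In two dimensions, for external fields between $0$ and $(\log N)^{-4}$, we show that the problem has a threshold at $\kappa=N^2$, up to logarithmic factors. If $\kappa\le N^2(\log N)^{-9}$, the objective can be reached from any configuration with an expected number of $O(N^2)$ flips. If $\kappa\ge N^2(\log N)^{C}$, every policy needs superpolynomial time from the all-minus configuration. The positive result extends to all dimensions $d\ge2$ and all nonnegative fields: $O(N^d)$ flips suffice if $\kappa\le N^2(\log N)^{-2d-5}$. Its proof rests on an auxiliary reversible process that holds a droplet of side $L$ in place with $L^{d-2}(\log N)^{O(1)}$ interventions per sweep. The negative result uses the polynomial mixing theorem of Ganguly and Gheissari.
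\end{abstract}

\section{Introduction}

Markov decision processes \citep{Puterman} make it possible to ask how much outside help a system needs in order to leave a metastable state. De Jongh, Boucherie and van Lieshout \citep{JBL} posed this question for the Ising model, as an instance of their \textit{spatiotemporal Markov decision process} (STMDP). The spins on an $N\times N$ torus follow the Metropolis dynamics. Once every $\kappa$ steps, a decision maker inspects the configuration and flips a spin of his choice, in order to drive the system to plus. The parameter $\kappa$ is called the \textit{adjustment time}.

The optimal policy is found in \citep{JBL} for an auxiliary process, which arises by sending the temperature to zero and then $\kappa$ to infinity. In that limit a rectangular droplet does not shrink, so progress is never lost and an arbitrarily slow decision maker succeeds. Short adjustment times and higher temperatures are listed there as open problems. At a fixed positive temperature and in a weak field, droplets do shrink, and the decision maker has to outpace them. The first question is then for which $\kappa$ the system can be controlled at all.

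In this article, we answer this question up to logarithmic factors, at every subcritical temperature. Since thermal fluctuations are always present, we take the magnetization of the plus phase as the target. For external fields $0\le h\le(\log N)^{-4}$, the optimal time is polynomial in $N$ if $\kappa$ is slightly smaller than $N^2$, and superpolynomial if $\kappa$ is slightly larger. Call $N^2$ Metropolis steps a \textit{sweep}. Then a polylogarithmic number of flips per sweep reverses the magnetization, although the dynamics changes of the order of $N$ spins per sweep along the boundary of a macroscopic droplet alone. In dimensions $d\ge3$ we prove the positive half of this statement, again for $\kappa$ slightly smaller than $N^2$.

The scale $N^2$ is suggested by motion by mean curvature \citep{Lifshitz}, according to which a droplet of side $L$ loses a volume of order $L^{d-2}$ in $N^d$ steps. Our proof does not use this picture, or any geometric description of interfaces. We construct an equilibrium measure that contains a droplet, and we show by a free energy argument that few Metropolis moves have to be undone to keep it stationary. Small droplets that are held in this way are then merged into larger ones.

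The article is organized in four further sections. Section \ref{sec:model} defines the model, states the results and compares them with earlier work. Section \ref{sec:short} treats short adjustment times and Section \ref{sec:long} long ones. Section \ref{sec:disc} lists the questions that remain.

\section{The Ising STMDP at a fixed temperature}\label{sec:model}

\subsection{Definition of the model}

Let $d\ge2$, let $V=(\Z/N\Z)^d$ and let $S=\{-1,+1\}^V$. The Hamiltonian with external field $h\ge0$ is
\[
H(\sigma)=-\sum_{\{x,y\}:\,x\sim y}\sigma(x)\sigma(y)-h\sum_{x}\sigma(x).
\]
We write $\sigma^x$ for $\sigma$ with the spin at $x$ flipped, and $\sigma^-$ for the all-minus configuration. A \textit{Metropolis step} at inverse temperature $\beta$ selects $x\in V$ uniformly and flips its spin with probability
\[
c_h(x,\sigma)=\min\{1,\exp(-\beta[H(\sigma^x)-H(\sigma)])\}.
\]
At each decision epoch $k=0,1,\ldots$, the decision maker observes the configuration and flips at most one spin. After this, $\kappa$ Metropolis steps lead to the configuration of epoch $k+1$. A \textit{policy} $\pi$ may be randomized and may depend on the whole history.

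Throughout, $\beta\in(\beta_c,\infty)$ is fixed, where $\beta_c$ is the critical inverse temperature of $\Z^d$. Let $\mu^+$ and $\mu^-$ be the plus and the minus phase on $\Z^d$ at zero field, and let $m^*=\mu^+(\sigma(0))>0$. We fix $\varepsilon\in(0,m^*)$ and define the \textit{target set}
\[
G=\Big\{\sigma\in S:\ \sum_{x\in V}\sigma(x)\ge(m^*-\varepsilon)N^d\Big\}.
\]
Let $\tau$ be the first epoch at which the observed configuration lies in $G$, and let
\[
\tau^*(\sigma)=\inf_\pi\E^\pi_\sigma[\tau].
\]
Thus $\tau$ bounds the number of flips made by the decision maker, and $\kappa\tau$ is the elapsed time in Metropolis steps. The letters $c$ and $C$ denote positive constants that depend only on $d$, $\beta$ and $\varepsilon$ and may change from line to line. All statements are for $N$ sufficiently large in terms of these three parameters.

\subsection{Main results}

Our main result locates the critical adjustment time in the plane.

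\begin{theorem}\label{thm:main}
Let $d=2$ and $\beta>\beta_c$. There is a constant $C$ such that the following holds for all $0\le h\le(\log N)^{-4}$.
\begin{enumerate}
\item If $\kappa\le N^2(\log N)^{-9}$, then $\tau^*(\sigma)\le CN^2$ for all $\sigma\in S$.
\item If $\kappa\ge N^2(\log N)^{C}$, then $\kappa\,\tau^*(\sigma^-)\ge\exp\big((\log N)^2/C\big)$.
\end{enumerate}
\end{theorem}

It follows from the next two theorems, on taking $d=2$ in the first and $n=\lfloor(\log N)^2\rfloor$ in the second.

\begin{theorem}\label{thm:short}
Let $d\ge2$ and $\beta>\beta_c$. There is a constant $C$ such that, for all $h\ge0$ and all $1\le\kappa\le N^2(\log N)^{-2d-5}$,
\[
\max_{\sigma\in S}\tau^*(\sigma)\le CN^d .
\]
\end{theorem}

\begin{theorem}\label{thm:long}
Let $d=2$ and $\beta>\beta_c$. There are constants $c$ and $C$ with the following property. If $n$ is an integer with $C\log N\le n\le N/10$, if $0\le h\le n^{-2}$ and if $\kappa\ge N^2n^C$, then every policy $\pi$ satisfies
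\[
\Prob^\pi_{\sigma^-}\big(\kappa\tau\le e^{cn}\big)\le e^{-cn}.
\]
\end{theorem}

\begin{remark}
If there were no dynamics, reaching $G$ from $\sigma^-$ would take of the order of $N^d$ flips. By Theorem \ref{thm:short}, the decision maker needs at most a constant factor more, even though almost $N^2$ Metropolis steps separate any two of his actions.
\end{remark}

\begin{remark}
The threshold can also be stated in terms of a discounted reward, the criterion used in \citep{JBL}. Pay a unit reward on first reaching $G$ and discount each Metropolis step by $\lambda=1-N^{-5}$. The optimal value $\sup_\pi\E^\pi_{\sigma^-}[\lambda^{\kappa\tau}]$ tends to $1$ in the first regime of Theorem \ref{thm:main}, because $\lambda^{\kappa\tau}\ge1-N^{-5}\kappa\tau$. It tends to $0$ in the second regime, by Theorem \ref{thm:long}.
\end{remark}

\subsection{Related work}

The reduction of \citep{JBL} has been extended to growth from two seeds at zero temperature \citep{JSC} and adapted to Kawasaki dynamics \citep{BJ}. Caravelli \citep{Caravelli} studies the Bellman equation for a different spin-flipping agent, with numerical solutions for small systems. Chin, Moitra, Mossel and Sandon \citep{CMMS} consider an adversary who controls a set of vertices of a Glauber dynamics. Their resource is the number of corrupted vertices, whereas ours is the rate of flips. We are not aware of an earlier result that locates the critical adjustment time at a fixed temperature.

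For the uncontrolled dynamics with plus boundary conditions, Bodineau and Martinelli \citep{BM} proved slow relaxation by forcing a droplet with a test function of block variables. Our weight function in Section \ref{sec:hold} is in that spirit, but it has to meet further demands, among them stochastic domination by $\mu^+$. In the other direction, the quasi-polynomial mixing bound of \citep{LMST} was recently improved to a polynomial one by Ganguly and Gheissari \citep{GG}. Their theorem is the main input to Theorem \ref{thm:long}, where we combine it with a restricted ensemble of the kind used by Schonmann \citep{Sch94}. Theorem \ref{thm:short} uses no mixing estimate.

Lemma \ref{lem:pins} is an analogue for pinned spins of the fact that a weak field overrules the boundary condition in a large box \citep{SS95}. Its proof borrows two ideas: telescoping over randomly revealed spins, as in \citep{Montanari}, and bounding a free energy difference by the disagreements on a separating layer, as in \citep{AP}.

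\section{Analysis for short adjustment times}\label{sec:short}

In this section we prove Theorem \ref{thm:short}. Sections \ref{sec:pins} and \ref{sec:hold} construct the equilibrium measure that holds a droplet. Section \ref{sec:aux} turns it into an auxiliary process that the decision maker can follow, and Section \ref{sec:proof} assembles the policy.

\subsection{Additional notation and terminology}\label{sec:notation}

Let $\Lambda_r=[-r,r]^d\cap\Z^d$. Distances are measured in the maximum norm, and $\partial A$ is the set of sites outside $A$ with a nearest neighbor in $A$. We put
\[
\ell=\lceil\log N\,\log\log N\rceil .
\]
A quantity is \textit{negligible}, written $\negl$, if it is $O(N^{-a})$ for every $a>0$, uniformly over the sites, sets and times under consideration. In particular, $N^Ce^{-c\ell}$ is negligible.

For a finite $A\subset\Z^d$, let $\mu_A^\omega$ be the zero-field Gibbs measure on $A$ with boundary condition $\omega$. Let $[Q]$ be the event that all spins in $Q$ equal $+1$, and let $\mu^\omega_{A,Q}=\mu^\omega_A(\,\cdot\mid[Q\cap A])$. We call the points of $Q$ \textit{pins}. We freely use the spatial Markov property, the FKG inequality, and the fact that $\mu^\omega_{A,Q}$ is stochastically increasing in $\omega$ and in $Q$ \citep{FV}. Directly from the Gibbs weights, if $y\in\partial A$ has $j$ neighbors in $A$, then
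\begin{equation}\label{eq:energy}
e^{-4\beta j}\mu_A^{\omega}(\sigma)\le\mu_A^{\omega^y}(\sigma)\le e^{4\beta j}\mu_A^{\omega}(\sigma)\quad\text{for all }\sigma .
\end{equation}
The only deep input of this section is that, for all $\beta>\beta_c$,
\begin{equation}\label{eq:decay}
0\le\Cov_{\mu^+}(\sigma(x),\sigma(y))\le Ce^{-c\|x-y\|}.
\end{equation}
See \citep{MW,CCS} for $d=2$ and \citep[Thm.\ 1.1]{DGR} for $d\ge3$. We need the following standard consequence.

\begin{lemma}\label{lem:ratio}
If $Q+\Lambda_\ell\subset A$ and $|Q|\le CN^d$, then $\mu^+([Q])\ge(1-\negl)\,\mu_A^+([Q])$.
\end{lemma}

\begin{proof}
Order $Q$ and write both probabilities as products of conditional probabilities. Fix $x\in Q$ and let $Q'$ be the set of its predecessors. Starting from $\mu^+(\,\cdot\mid[Q'])$, condition the spins $y\in\partial(x+\Lambda_\ell)$ to be $+1$, one at a time. Each conditioning raises the mean of $\sigma(x)$ by $\Cov(\sigma(x),\sigma(y))/(2\Prob(\sigma(y)=1))$, computed in the current measure. The denominator is at least $1$. By the GHS inequality \citep{GHS}, the numerator is at most the covariance in \eqref{eq:decay}. The final measure on $x+\Lambda_\ell$ is $\mu^+_{x+\Lambda_\ell,Q'}$, which dominates $\mu^+_{A,Q'}$ there. Hence corresponding factors of the two products differ by a negligible amount. All factors are at least $1/2$, and the claim follows.
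\end{proof}

We realize all dynamics in continuous time, on one probability space. For each $x\in V$ and $a\in\{-1,+1\}$, take an independent Poisson clock of rate one, whose rings carry independent marks $v$, uniform on $[0,1]$. At such a ring, the \textit{$h$-rule} changes $\sigma(x)$ to $a$ if $\sigma(x)=-a$ and $v\le c_h(x,\sigma)$. It changes nothing at other sites or at other times. The resulting spin at $x$ is a nondecreasing function of $h$ and of the previous spins at $x$ and its neighbors.

The controlled process $X_t$ follows the $h$-rule. A ring with $a=-X_{t-}(x)$ is called a \textit{step}. Given the past, each ring is a step with probability $1/2$, and the site of a step is uniform. Hence the steps are Metropolis steps, and under any policy they occur at the times of a Poisson process of rate $N^d$. The decision epochs are time $0$ and the instants directly after every $\kappa$th step.

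We will let actions depend on the past of the clocks and on independent auxiliary randomness. This is legitimate: given all this information at an epoch, the next $\kappa$ steps are still Metropolis steps. The observed configurations and actions therefore have the same law as under the policy that draws each action from its conditional law given the observed history.

Finally, a counting process with intensity at most $a$ is dominated by a Poisson process of rate $a$. A Poisson variable with mean $a$ lies in $[a/2,2a)$ except with probability at most $2e^{-a/8}$.

\subsection{Screening the boundary by sparse pins}\label{sec:pins}

We first show that a sparse set of pins hides a minus boundary condition beyond a polylogarithmic distance. Define
\[
\delta=e^{-2}(4\ell+7)^{-d},\qquad w=\lceil8\beta/\delta\rceil,\qquad D=2\ell(w+\ell),
\]
so that $c\ell^{d+1}\le D\le C\ell^{d+1}$. Two pins are \textit{linked} if their distance is at most $2\ell+3$. The connected components for this relation are called \textit{groups}.

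\begin{lemma}\label{lem:pins}
There is a set $P\subset\Lambda_{2N}$ with the following properties.
\begin{enumerate}
\item Every group of $P$ has fewer than $\ell$ points.
\item For every $x\in\Lambda_N$ and every increasing function $f$ of the spins in $x+\Lambda_{D/2}$ with $|f|\le1$,
\[
\mu^-_{x+\Lambda_D,P}(f)\ge\mu^+(f)-\negl .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ contain each site of $\Lambda_{2N}$ independently with probability $\delta$. A given site lies in at most $(e(4\ell+7)^d)^\ell$ sets of $\ell$ points that are connected by links. Hence property 1 fails with probability at most $|\Lambda_{2N}|e^{-\ell}$.

For property 2, consider first $x=0$. For a measure $\rho$ and a finite set $W$, define the \textit{deficit}
\[
\Delta(\rho,W)=\min\E\,\#\{y\in W:\sigma(y)<\eta(y)\},
\]
where the minimum runs over all couplings of $\sigma\sim\rho$ and $\eta\sim\mu^+$ on $W$. The deficit does not increase when $\rho$ increases stochastically. For $k=1,\ldots,\ell$, let
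\[
r_k=D-k(w+\ell),\qquad A_k=\Lambda_{r_k+w}\setminus\Lambda_{r_k},\qquad
\rho_k=\mu^-_{\Lambda_D,\,P\cap(A_1\cup\dots\cup A_k)},
\]
and let $\Delta_k=\Delta(\rho_k,A_k)$, which is a function of $P$. We claim that
\begin{equation}\label{eq:halving}
\E\Delta_{k+1}\le\tfrac12\,\E\Delta_k+\negl .
\end{equation}

Condition on the pins in $A_1\cup\dots\cup A_k$. The sets $\partial\Lambda_r$ with $r_k\le r<r_k+w$ are disjoint subsets of $A_k$. So for one of these boxes $B=\Lambda_r$ there is a coupling of $\omega\sim\rho_k$ and $\eta\sim\mu^+$ on $\partial B$ with
\[
\E\,\#\{y\in\partial B:\omega(y)<\eta(y)\}\le\Delta_k/w .
\]
We take this coupling independent of the pins in $A_{k+1}$. Note that $A_{k+1}+\Lambda_\ell\subset B$. For $Q\subset A_{k+1}$, put
\[
F(Q,\omega)=\log\frac{\mu_B^+([Q])}{\mu_B^\omega([Q])}\in[0,C|Q|].
\]
We bound the mean of $F$ from above and from below.

By Lemma \ref{lem:ratio}, $\E e^{-F(Q,\eta)}=\mu^+([Q])/\mu_B^+([Q])\ge1-\negl$. Since $F\le(1+F)(1-e^{-F})$, the mean of $F(Q,\eta)$ is negligible. Moreover, $F$ is decreasing in the boundary condition, and by \eqref{eq:energy} it changes by at most $4\beta$ when one spin of $\partial B$ is flipped. Therefore
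\begin{equation}\label{eq:Fupper}
\E F(Q,\omega)\le4\beta\Delta_k/w+\negl\quad\text{for every }Q\subset A_{k+1}.
\end{equation}

For the lower bound, observe that for $y\in A_{k+1}$,
\[
F(Q\cup\{y\},\omega)-F(Q,\omega)=\log\frac{\mu^+_{B,Q}(\sigma(y)=1)}{\mu^\omega_{B,Q}(\sigma(y)=1)}
\ge\mu^+_{B,Q}(\sigma(y)=1)-\mu^\omega_{B,Q}(\sigma(y)=1)\ge0 .
\]
Let $\bar\rho_Q$ be the average of $\mu^\omega_{B,Q}$ over $\omega$. Both $\bar\rho_Q$ and $\mu^+$ are dominated by $\mu^+_{B,Q}$ on $B$. Coupling both below one sample of $\mu^+_{B,Q}$, we obtain
\[
\sum_{y\in A_{k+1}}\E\big[F(Q\cup\{y\},\omega)-F(Q,\omega)\big]\ge\Delta(\bar\rho_Q,A_{k+1}).
\]
If $Q\subset P\cap A_{k+1}$, then $\rho_{k+1}$ dominates $\bar\rho_Q$ on $B$, since it has a stochastically larger marginal on $\partial B$ and more pins. In that case the right-hand side is at least $\Delta_{k+1}$. For $0\le p\le\delta$, thin $P\cap A_{k+1}$ to a random set $Q_p$ of density $p$. Russo's formula gives
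\[
\frac{d}{dp}\E F(Q_p,\omega)=\frac1{1-p}\sum_{y\in A_{k+1}}\E\big[F(Q_p\cup\{y\},\omega)-F(Q_p,\omega)\big]\ge\E\Delta_{k+1}.
\]
We integrate over $p\in[0,\delta]$ and compare with \eqref{eq:Fupper}. As $4\beta/(\delta w)\le1/2$, removing the conditioning yields \eqref{eq:halving}.

It follows that $\E\Delta_\ell\le2^{1-\ell}|\Lambda_D|+\negl$ is negligible. Now $r_\ell=D/2$, so $\partial\Lambda_{D/2}\subset A_\ell$. With probability at least $1-\Delta_\ell$, the optimal coupling has $\sigma\ge\eta$ on $\partial\Lambda_{D/2}$. By the Markov property and monotonicity, every $f$ as in the statement satisfies
\[
\mu^-_{\Lambda_D,P}(f)\ge\rho_\ell(f)\ge\mu^+(f)-2\Delta_\ell .
\]
The same argument applies around every $x\in\Lambda_N$. By Markov's inequality, with probability at least $1/2$ the sum of the errors over all $x$ is at most twice its mean, which is negligible. Hence some realization of $P$ has both properties.
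\end{proof}

\subsection{The holding measure}\label{sec:hold}

Keeping all pins at $+1$ would be too expensive, because each pin needs attention at a constant rate. We therefore resample a neighborhood of each pin. A pin that lies in the plus phase then leaves almost no trace, and only the pins near the minus phase have a cost.

For a positive function $g$ of the spins in a box, define the \textit{resistance} at $y$ as
\[
\gamma_y(\sigma)=\big(1-g(\sigma^y)/g(\sigma)\big)_+ .
\]

\begin{theorem}\label{thm:hold}
Let $u$ and $L$ be integers with $6D\le u\le L\le N$. There is a positive function $g$ such that the probability measure $\nu$ proportional to $g\,\mu^-_{\Lambda_L}$ has the following properties.
\begin{enumerate}
\item There is a coupling of $\xi\sim\nu$ and $\eta\sim\mu^+$ in which $\xi\le\eta$ on $\Lambda_L$, except with negligible probability.
\item For $y\in\Lambda_{L-u+\ell}$, we have $\nu(\sigma(y))\ge m^*-\negl$ and $\nu(\gamma_y)=\negl$.
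\item Except with negligible $\nu$-probability, $\sum_{y\in\Lambda_L}\gamma_y\le C\ell^{2d+1}L^{d-1}/u$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Blocks and defects.} Let $P$ be as in Lemma \ref{lem:pins}. To each group $Q$ we associate the \textit{block} $K=Q+\Lambda_{\ell+1}$ and its inner part $K^\circ=Q+\Lambda_\ell$. Distinct blocks are disjoint and not adjacent. Each block satisfies $|\partial K|\le C\ell^d$, and $K\cup\partial K$ has diameter at most $C\ell^2\le D/2$. Define the \textit{defect} of $K$ as
\[
\psi_K(\sigma)=1-\frac{\mu_K^\sigma([Q])}{\mu^+_{K^\circ}([Q])}
=\sum_{\omega\in\{-1,+1\}^K}\mu_K^\sigma(\omega)\Big(1-\frac{\mu^\omega_{K^\circ}([Q])}{\mu^+_{K^\circ}([Q])}\Big).
\]
It is a decreasing function of the spins on $\partial K$. The bracket on the right lies in $[0,1)$ and does not depend on $\sigma$. Hence \eqref{eq:energy} and Lemma \ref{lem:ratio} give
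\begin{equation}\label{eq:defect}
0\le\psi_K<1,\qquad\psi_K(\sigma^y)\le e^{8d\beta}\psi_K(\sigma),\qquad\mu^+(\psi_K)=\negl .
\end{equation}

\textit{Choice of $g$.} For $0\le r\le L-D$, let $\mathcal K_r$ be the set of blocks that meet $\Lambda_r$. These blocks and their boundaries lie in $\Lambda_L$. Put
\[
g_r=\prod_{K\in\mathcal K_r}(1-\psi_K),\qquad Z_r=\mu^-_{\Lambda_L}(g_r).
\]
By \eqref{eq:defect}, $\mu^+(g_r)\ge1-\negl$. By \eqref{eq:energy}, it follows that
\[
1\ge Z_r\ge e^{-4\beta|\partial\Lambda_L|}\mu^+(g_r)\ge e^{-CL^{d-1}}.
\]
Consider the radii $r=L-iD$ with $1\le i\le\lfloor u/D\rfloor-2$. There are at least $u/(2D)$ of them, and the sum of $\log(Z_{r-D}/Z_r)$ over these radii telescopes to at most $CL^{d-1}$. We can therefore fix $r$ with
\begin{equation}\label{eq:radius}
L-u+2D\le r\le L-D,\qquad\log(Z_{r-D}/Z_r)\le CL^{d-1}D/u .
\end{equation}
We take $g=g_r$.

Let $U$ be the union of the blocks in $\mathcal K_r$, and let $\mu$ be either $\mu^-_{\Lambda_L}$ or $\mu^+$. Given the spins outside $U$, the $\mu$-probability of $[P\cap U]$ is a constant multiple of $g$, and $g$ does not depend on the spins in $U$. Consequently, $\mu(\,\cdot\mid[P\cap U])$ and $g\mu/\mu(g)$ have the same marginal outside $U$. The second measure is obtained from the first by resampling $U$ from $\mu_U^\sigma$. In particular, $\nu$ is obtained in this way from $\rho=\mu^-_{\Lambda_L,P\cap U}$.

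\textit{Property 1.} The measure $\rho$ is dominated by $\mu^+(\,\cdot\mid[P\cap U])$ on $\Lambda_L$, and resampling preserves domination. So $\nu$ is dominated by $g\mu^+/\mu^+(g)$. Since $g\le1$, this measure is within total variation distance $1-\mu^+(g)=\negl$ of $\mu^+$.

\textit{Property 2.} If $x\in\Lambda_{r-D}$, all pins in $x+\Lambda_D$ belong to $U$, so $\rho$ dominates $\mu^-_{x+\Lambda_D,P}$ on that box. By Lemma \ref{lem:pins},
\begin{equation}\label{eq:inner}
\nu(f)=\rho(f)\ge\mu^+(f)-\negl
\end{equation}
for every increasing function $f$ of the spins in $(x+\Lambda_{D/2})\setminus U$ with $|f|\le1$. Taking $f=-\psi_K$ and $x\in K\cap\Lambda_{r-D}$, we find
\begin{equation}\label{eq:deep}
\nu(\psi_K)=\negl\quad\text{for all }K\in\mathcal K_{r-D}.
\end{equation}
Now let $y\in\Lambda_{L-u+\ell}\subset\Lambda_{r-D-1}$. Apply \eqref{eq:inner} with $x=y$ to $f=\sigma(y)$ if $y\notin U$, and to the mean of the spin at $y$ under $\mu_K^\sigma$ if $y$ lies in the block $K$. In both cases we obtain $\nu(\sigma(y))\ge m^*-\negl$.

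For any $y\in\Lambda_L$, the ratio $g(\sigma^y)/g(\sigma)$ is at least the product of $1-\psi_K(\sigma^y)$ over the blocks $K\in\mathcal K_r$ with $y\in\partial K$. By \eqref{eq:defect},
\begin{equation}\label{eq:resist}
\gamma_y\le e^{8d\beta}\sum_{K\in\mathcal K_r:\ y\in\partial K}\psi_K .
\end{equation}
If $y\in\Lambda_{r-D-1}$, all blocks in this sum belong to $\mathcal K_{r-D}$, so \eqref{eq:deep} shows that $\nu(\gamma_y)$ is negligible.

\textit{Property 3.} Let $\mathcal K'=\mathcal K_r\setminus\mathcal K_{r-D}$. Since $e^{\psi}\le(1-\psi)^{-1}$ for $0\le\psi<1$,
\[
\nu\Big(\exp\sum_{K\in\mathcal K'}\psi_K\Big)\le\nu(g_{r-D}/g_r)=Z_{r-D}/Z_r .
\]
By \eqref{eq:radius} and Markov's inequality, $\sum_{K\in\mathcal K'}\psi_K\le CL^{d-1}D/u+\ell$ except with probability $e^{-\ell}$. By \eqref{eq:deep}, the remaining defects add up to at most $1$, except with negligible probability. Summing \eqref{eq:resist} over $y$ costs a factor $C\max_K|\partial K|\le C\ell^d$. Since $D\le C\ell^{d+1}$ and $L^{d-1}/u\ge1$, the claim follows.
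\end{proof}

\subsection{The auxiliary process}\label{sec:aux}

Let $R=\lfloor N/2\rfloor-1$. We regard $\Lambda_R$ as a subset both of $\Z^d$ and of $V$. The \textit{reference process} $\eta_t$ starts from a sample of $\mu^+$, follows the $0$-rule in $\Lambda_R$, and is frozen on $\Z^d\setminus\Lambda_R$. Its law is $\mu^+$ at all times.

Consider a box $B=z+\Lambda_L\subset\Lambda_R$ and a \textit{margin} $u$ with $6D\le u\le L$. We call $z+\Lambda_{L-u}$ the \textit{core} of $B$. Translate the objects of Theorem \ref{thm:hold} to $B$. The \textit{holding process} $(\xi_t)_{t\ge s}$ of $B$, started at a deterministic time $s$, is defined as follows.
\begin{itemize}
\item It equals $-1$ outside $B$.
\item Its initial state $\xi_s$ is drawn, with fresh randomness, from the conditional law of $\xi$ given $\eta=\eta_s$ in the coupling of Theorem \ref{thm:hold}.
\item It uses the same clocks as $X$ and $\eta$, and follows the $0$-rule in $B$ with $c_0(y,\cdot)$ replaced by $c_0(y,\cdot)(1-\gamma_y)$.
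\end{itemize}
A \textit{refusal} is a ring in $B$ at which the $0$-rule would flip a spin of $\xi$, but the holding process does not. Refusals at $y$ have intensity at most $\gamma_y(\xi_{t-})$.

\begin{lemma}\label{lem:process}
Let $s\le t\le N^3$ be deterministic. Except with negligible probability,
\begin{enumerate}
\item $\xi_s\le\eta_s$ on $B$,
\item $\xi_t\ge\eta_t$ on the core of $B$,
\item there are at most $C\ell^{2d+1}L^{d-1}/u$ refusals in the time interval $[t,t+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 holds by construction. The expression $g(\sigma)(1-\gamma_y(\sigma))=\min\{g(\sigma),g(\sigma^y)\}$ is symmetric in $\sigma$ and $\sigma^y$, so the holding process is reversible with respect to $\nu$. The state $\xi_s$ has law $\nu$ and is independent of the clocks after time $s$. Hence the process is stationary.

Let $b_0\ge\ell$ be the bound in property 3 of Theorem \ref{thm:hold}. The expected number of refusals in $[t,t+1]$ that occur while $\sum_y\gamma_y>b_0$ is at most $|B|\,\nu(\sum_y\gamma_y>b_0)$, which is negligible. The other refusals are dominated by a Poisson variable with mean $b_0$. This proves statement 3.

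For statement 2, let $B'=z+\Lambda_{L-u+\ell}$. Let $\xi^+$ equal $+1$ outside $B'$ and follow the $0$-rule in $B'$. Start it at time $s$ from a sample of $\mu^+_{B'}$ that dominates $\eta_s$. This process is stationary and stays above $\eta$. By property 2 of Theorem \ref{thm:hold}, the probability of a refusal in $B'$ during $[s,t]$ is negligible. If there is none and statement 1 holds, then $\xi_t\le\xi^+_t$. For $y$ in the core we thus obtain
\[
\Prob(\xi_t(y)<\eta_t(y))\le\Prob(\xi_t(y)<\xi^+_t(y))
=\tfrac12\big[\mu^+_{B'}(\sigma(y))-\nu(\sigma(y))\big]+\negl .
\]
Lemma \ref{lem:ratio} with $Q=\{y\}$ gives $\mu^+_{B'}(\sigma(y))\le m^*+\negl$, and $\nu(\sigma(y))\ge m^*-\negl$. A union bound over $y$ completes the proof.
\end{proof}

The decision maker cannot refuse a move. He can only repair it later, and in the meantime the error may spread. The next lemma shows that this delay is harmless. For $\kappa$ as in Theorem \ref{thm:short}, put
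\begin{equation}\label{eq:budget}
\theta=\frac1{32d},\qquad\alpha=\frac{\min\{\theta,\varepsilon\}}{10},\qquad
b=\frac{\alpha N^d}{\kappa}\ge\alpha N^{d-2}(\log N)^{2d+5}.
\end{equation}
The $j$th \textit{window} is the time interval $((j-1)\theta,j\theta]$. A \textit{plan} is a right-continuous, piecewise constant process $\zeta_t\in S$ with $\zeta_0=\sigma^-$, which is determined by the clocks up to time $t$ and by independent auxiliary randomness. An \textit{excess} of the plan is a pair $(x,t)$ such that $\zeta_t(x)=+1$, although the $0$-rule applied to $\zeta_{t-}$ at time $t$ gives $-1$ at $x$. The \textit{backlog} is the set $\{x:X_t(x)<\zeta_t(x)\}$. The decision maker \textit{follows} the plan if at each epoch he flips a spin of the backlog, and does nothing if the backlog is empty.

\begin{lemma}\label{lem:follow}
Let $J\le CN^d$. Suppose that, except with negligible probability, a plan has at most $b$ excesses in each of the first $J$ windows. If the decision maker follows the plan, then the backlog at time $J\theta$ has at most $2b$ sites, except with negligible probability. This holds uniformly in $X_0$ and in $h\ge0$.
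\end{lemma}

\begin{proof}
By monotonicity of the rule, a site can enter the backlog only through an excess, or through a ring at that site while one of its neighbors is in the backlog. Call a ring of the second kind \textit{counted} if the backlog has at most $4b$ sites just before it. Counted rings have intensity at most $2\cdot2d\cdot4b=b/(2\theta)$. So, except with negligible probability, each of the $J$ windows contains at most $b$ counted rings, at most $b$ excesses, and at least $\theta N^d/2$ steps. The last bound gives at least $5b-1>4b$ epochs per window. We work on this event.

The backlog is empty at time $0$. Suppose that it has at most $2b$ sites at the start of a window. Until its size exceeds $4b$, every entry is due to an excess or a counted ring. Hence its size never exceeds $4b$ in this window, and there are at most $2b$ entries. As there are more than $4b$ epochs, the backlog is empty at one of them. At most $2b$ sites enter afterwards, so it has at most $2b$ sites at the end of the window. The lemma follows by induction.
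\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}\label{sec:proof}

\textit{A tree of boxes.} Define core radii $n_k$, margins $u_k$ and radii $L_k$ by
\[
n_0=\Big\lfloor\frac N2-\frac N{\sqrt{\log N}}\Big\rfloor,\qquad
u_k=\Big\lceil\frac{n_k}{\log N}\Big\rceil,\qquad L_k=n_k+u_k,\qquad n_{k+1}=\Big\lceil\frac{L_k}2\Big\rceil .
\]
Let $k^*$ be the first $k$ with $|\Lambda_{L_k}|\le b/2$. Since $b\le\alpha N^d$, we have $k^*\ge1$, and therefore $n_k\ge cb^{1/d}$ for all $k\le k^*$. By \eqref{eq:budget}, the margins $u_k$ with $k\le k^*$ are at least $c(\log N)^{7/2}$ if $d=2$, and at least a positive power of $N$ if $d\ge3$. In both cases $u_k\ge6D$. Also $n_k\ge2\log N$, so that
\[
n_{k+1}\le\frac{n_k}2\Big(1+\frac2{\log N}\Big).
\]
It follows that $k^*\le C\log N$ and $n_{k^*}\le C2^{-k^*}N$. Thus $2^{dk^*}\le CN^d/b$.

The root of the tree is $\Lambda_{L_0}$. A box $z+\Lambda_{L_k}$ of level $k$ has margin $u_k$. If $k<k^*$, its children are the boxes
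\[
z+n_{k+1}e+\Lambda_{L_{k+1}},\qquad e\in\{-1,+1\}^d .
\]
The cores of the children together form $z+\Lambda_{2n_{k+1}}$, so they cover the whole parent. A child extends beyond its parent by at most $1+u_{k+1}$. Since $\sum_{k\le k^*}(1+u_k)\le CN/\log N$, all boxes lie in $\Lambda_R$. Their number $J$ satisfies
\[
J\le CN^d/b\le C\kappa .
\]

\textit{The plan.} List the boxes as $B_1,\ldots,B_J$ in depth-first order, with each box directly after all its descendants. At time $j\theta$, start the holding process of $B_j$ and stop those of its children. At any time, at most $2^d$ processes of each level are running. Let $\zeta_t$ be the pointwise maximum of the running processes, and let $\zeta_t=\sigma^-$ for $t<\theta$.

We count the excesses in the $j$th window, using Lemma \ref{lem:process} for all boxes and all relevant multiples of $\theta$. The total exceptional probability is negligible. Almost surely, no clock rings at a multiple of $\theta$.

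Consider first an excess $(x,t)$ with $t<j\theta$. Some running process has $\xi_t(x)=+1$. Since $\xi_{t-}\le\zeta_{t-}$, the $0$-rule applied to $\xi_{t-}$ gives $-1$ at $x$, so this process has made a refusal. As $L_k^{d-1}/u_k\le CN^{d-2}\log N$, the number of such excesses is at most
\[
2^d(k^*+1)\cdot C\ell^{2d+1}N^{d-2}\log N\le CN^{d-2}\ell^{2d+3}\le b/2 .
\]

At time $j\theta$, excesses can only come from the newly started process. If $B_j$ is a leaf, there are at most $|B_j|\le b/2$ of them. Otherwise there are none. Indeed, the new process lies below $\eta_{j\theta}$ on $B_j$, the process of each child lies above $\eta_{j\theta}$ on its core, and these cores cover $B_j$.

\textit{Reaching the target.} Let the decision maker follow this plan, and put $T=J\theta$. By Lemmas \ref{lem:process} and \ref{lem:follow}, except with negligible probability, $X_T\ge\eta_T$ at all but $2b$ sites of the core $\Lambda_{n_0}$ of the root. This core has $(1-o(1))N^d$ sites. By \eqref{eq:decay} and Chebyshev's inequality, the average of $\eta_T$ over it converges to $m^*$ in probability. Since $4b\le4\varepsilon N^d/10$, we conclude that
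\[
\sum_{x\in V}X_T(x)\ge(m^*-\varepsilon/2)N^d
\]
with probability tending to one. At most $\kappa=o(N^d)$ steps occur between time $T$ and the next epoch, so the configuration observed at that epoch lies in $G$. With probability tending to one, there are at most $2TN^d$ steps up to time $T$, and then
\[
\tau\le2TN^d/\kappa+1\le C_0N^d
\]
for an integer constant $C_0$. All estimates are uniform in the initial configuration. The policy that restarts this procedure every $C_0N^d$ epochs succeeds in each round with conditional probability at least $1/2$. It therefore has $\E[\tau]\le2C_0N^d$. \qed

\section{Analysis for long adjustment times}\label{sec:long}

In this section $d=2$, $C\log N\le n\le N/10$ and $0\le h\le n^{-2}$. We call a quantity \textit{small} if it is at most $N^Ce^{-cn}$, with constants that depend only on $\beta$. We show that the effect of any single flip has disappeared before the next one can be made. We use the following two results, which hold for all $\beta>\beta_c$.

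\begin{itemize}
\item Under $\mu^-$, the probability that a nearest-neighbor path of $+$-spins joins the origin to a site at distance $r$ is at most $Ce^{-cr}$ \citep{CCS}. The same bound holds for the probability that $\sum_{x\in\Lambda_r}\sigma(x)\ge0$ \citep{CCS,Sch87,Ioffe}.
\item The continuous-time heat-bath dynamics at zero field, on a square of side $r$ with plus boundary conditions, has mixing time at most $r^C$ \citep[Thm.\ 1.1]{GG}. In particular, its spectral gap is at least $cr^{-C}$.
\end{itemize}

\subsection{The restricted process}

Let $\mathcal R\subset S$ be the decreasing event that no nearest-neighbor cluster of $+$-spins contains two sites at distance at least $n$. Let $\varphi$ be the Gibbs measure on the torus with field $h$, conditioned on $\mathcal R$. It is translation invariant. Define
\[
\mathcal E=\{\sigma\in\mathcal R:\sigma^x\notin\mathcal R\text{ for some }x\}.
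\]
The \textit{restricted process} $\chi_t$ starts from $\varphi$ and follows the $h$-rule, except that moves which leave $\mathcal R$ are suppressed. It is stationary and reversible, and a move can only be suppressed from a configuration in $\mathcal E$. We write $\mu_A^{-,h}$ for the Gibbs measure on $A$ with minus boundary conditions and field $h$.

\begin{lemma}\label{lem:restricted}
On $\Lambda_n$, the measure $\varphi$ is stochastically dominated by $\mu^{-,h}_{\Lambda_{2n}}$. Moreover, $\varphi(\mathcal E)$ and $\varphi(\sum_{x\in V}\sigma(x)\ge0)$ are small.
\end{lemma}

\begin{proof}
Let $W$ be the set of sites in $\Lambda_{2n}$ that are neither in nor adjacent to a $+$-cluster which meets $V\setminus\Lambda_{2n}$. All spins on $\partial W$ equal $-1$, and changing spins in $W$ does not change $W$. On $\mathcal R$ we have $\Lambda_n\subset W$. Given $W$ and the spins outside it, the law of the spins in $W$ is $\mu_W^{-,h}$ conditioned on a decreasing event. By the FKG inequality, it is dominated by $\mu_W^{-,h}$ and hence by $\mu^{-,h}_{\Lambda_{2n}}$. This proves the first claim.

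Since $h|\Lambda_{2n}|\le25$, the density of $\mu^{-,h}_{\Lambda_{2n}}$ with respect to $\mu^-_{\Lambda_{2n}}$ is bounded above and below by positive constants. So every increasing event $E$ on $\Lambda_n$ satisfies $\varphi(E)\le C\mu^-_{\Lambda_{2n}}(E)\le C\mu^-(E)$. On $\mathcal E$, some site is joined by a path of $+$-spins to a site at distance $\lfloor n/2\rfloor-1$. If the total magnetization is nonnegative, then so is that of some translate of $\Lambda_n$. A union bound over the $N^2$ translates gives the second claim.
\end{proof}

Let $Y^\sigma_t$ be the uncontrolled process on the torus that starts from $\sigma$ and follows the $h$-rule. Let $\sigma^{x,+}$ denote $\sigma$ with the spin at $x$ set to $+1$.

\begin{lemma}\label{lem:heal}
There is a constant $C_1$ such that, for $t_0=n^{C_1}$, the quantity
\[
\sum_\sigma\varphi(\sigma)\,\Prob\big(Y^{\sigma^{x,+}}_{t_0}\ne Y^\sigma_{t_0}\text{ for some }x\in V\big)
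\]
is small.
\end{lemma}

\begin{proof}
Consider the $h$-rule on $\Lambda_{2n}$ with minus boundary conditions. Its rates and its stationary measure are within constant factors of those of the zero-field heat-bath dynamics. By \citep{GG}, spin-flip symmetry and comparison of Dirichlet forms, its spectral gap is at least $cn^{-C}$. Every configuration has stationary probability at least $e^{-Cn^2}$. So for $C_1$ large, its law at time $t_0$ is within total variation distance $e^{-n}/2$ of $\mu^{-,h}_{\Lambda_{2n}}$, from any initial state.

Fix $y\in V$. For every $\sigma$, the process $Y^\sigma$ lies above the dynamics in $y+\Lambda_{2n}$ with minus boundary conditions and all-minus initial state. Together with Lemma \ref{lem:restricted}, this shows that
\[
f(\sigma):=\E[Y^\sigma_{t_0}(y)]-\E[\chi_0(y)]+e^{-n}\in[0,3]\quad\text{for all }\sigma\in S .
\]
The uncontrolled process started from $\chi_0$ agrees with $\chi$ until a move is suppressed. Hence $\varphi(f)\le e^{-n}+2t_0N^2\varphi(\mathcal E)$ is small.

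Fix also $x\in V$. If $\sigma(x)=+1$, the two processes in the statement coincide. If $\sigma(x)=-1$, then monotonicity and $f\ge0$ give
\[
2\,\Prob\big(Y^{\sigma^{x}}_{t_0}(y)\ne Y^\sigma_{t_0}(y)\big)=f(\sigma^x)-f(\sigma)\le f(\sigma^x).
\]
For $\sigma\in\mathcal R\setminus\mathcal E$ we have $\varphi(\sigma)\le C\varphi(\sigma^x)$. Therefore
$\sum_\sigma\varphi(\sigma)f(\sigma^x)\le C\varphi(f)+3\varphi(\mathcal E)$ is small. Summing over $x$ and $y$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}

Let $\kappa\ge2N^2t_0$. Fix a policy, and run $X$ from $\sigma^-$ with the same clocks as $\chi$. Let $s_0=0$ and let $s_1<s_2<\cdots$ be the times of all rings. We call $s_i$ \textit{bad} if at least one of the following holds:
\begin{enumerate}
\item $\chi_{s_i}\in\mathcal E$,
\item $\sum_x\chi_{s_i}(x)\ge0$,
\item for some $x$, the uncontrolled processes started at time $s_i$ from $\chi_{s_i}$ and from $\chi_{s_i}^{x,+}$ differ at time $s_i+t_0$.
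\end{enumerate}
Each ring applies to $\chi$ an independent random update that preserves $\varphi$. So $\chi_{s_i}$ has law $\varphi$ and is independent of the clocks after $s_i$. By Lemmas \ref{lem:restricted} and \ref{lem:heal}, each $s_i$ is bad with probability at most $N^{C_2}e^{-c_2n}$, for some constants $C_2$ and $c_2$.

Let $M=\lceil e^{c_3n}\rceil$, with $c_3>0$ to be chosen. Consider the event that none of $s_0,\ldots,s_{4M}$ is bad, that the first $4M$ rings include at least $M$ steps, and that the first $M$ intervals between consecutive epochs are longer than $t_0$. Its complement has probability at most
\[
(4M+1)N^{C_2}e^{-c_2n}+e^{-cM}+Me^{-cN^2t_0}.
\]
This is at most $e^{-c_3n}$ if $c_3$ is small enough and $n\ge C\log N$ with $C$ large enough.

On this event, $\chi$ suppresses no move up to the $M$th step. We claim that the observed configuration lies below $\chi$ at every epoch $k$ with $k\kappa\le M$. This is clear for $k=0$. Suppose that it holds at epoch $k$, which takes place at some time $s_i$, and that $(k+1)\kappa\le M$. Whichever action is taken, the resulting configuration lies below $\chi_{s_i}^{x,+}$ for some $x$. No action is taken during $(s_i,s_i+t_0]$, and $s_i$ is not bad. By monotonicity, $X_{s_i+t_0}\le\chi_{s_i+t_0}$, and this order persists until the observation at epoch $k+1$.

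Thus the observed magnetization is negative at all these epochs, so that $\kappa\tau>M$. \qed

\section{Discussion}\label{sec:disc}

We have shown that the two-dimensional Ising STMDP, at any fixed subcritical temperature and in a field $0\le h\le(\log N)^{-4}$, passes from polynomial to superpolynomial control time at $\kappa=N^2$, up to logarithmic factors. Below this scale, droplets can be held and merged, and this part of the argument works in every dimension $d\ge2$. Above it, each flip is forgotten before the next one is made.

Several questions remain open. First, we have not tried to optimize the powers of $\log N$, and our results do not decide the case of exactly one flip per sweep. A decision maker who waits for rare spins of large influence may well succeed there. Second, we have no counterpart of Theorem \ref{thm:long} for $d\ge3$. Motion by mean curvature suggests that $N^2$ is still the critical scale, but many flips would then be made in each sweep, and they could no longer be treated one at a time. Third, our policy relies on pins and radii that are chosen by averaging, and we make no claim that it can be computed efficiently. It would be interesting to know whether a simple geometric rule, such as the one found in \citep{JBL}, works up to the same scale. Finally, we do not claim that $N^d$ is the optimal order of the number of flips, since enclosing a region of minus spins may be cheaper than filling it.

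\end{document}
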